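# Sharp Limits on Finite Verification of Strong Familywise Error in Active-Count-Coupled Multi-Arm Efficacy–Toxicity Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Dose-optimization trials may use monitoring boundaries that depend on how many of their $K$ arms remain active. For independent arms, outcome-independent timing and monotone rules, Kojima, Sunami and Takeda reduced the strong familywise error rate (FWER) to a maximum over $3^K-1$ configurations, or $K(K+3)/2$ classes for exchangeable designs. Under the same assumptions, we study how far these lists can be shortened when one list must serve every design. If arm-specific tables and random analysis orders are allowed, passing a list of boundary configurations at level $\alpha$ guarantees exactly $\min(1,\rho\alpha)$, where $\rho$ is a fractional covering number. No configuration can be omitted without loss. For fixed $\kappa\geq1$, guaranteeing level $\kappa\alpha<1$ requires $\{1+2(\kappa-1)^{\kappa-1}/\kappa^\kappa\}^K$ configurations, up to polynomial factors. With a common table and simultaneous analyses, each of the $K(K+3)/2$ classes is the only one to exceed $\alpha$ for some two-stage design. For such common-table simultaneous designs, however, a fixed guarantee $\alpha'\in(\alpha,1)$ needs far fewer classes as $K$ grows. The minimum has order $\log^2K$ when $\alpha'\leq1-(1-\alpha)^2$, and order $\log K$, with an exact leading constant, otherwise. The constant rests on a Šidák-type inequality that remains valid under coupling.

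## 1 Introduction

Randomized dose-optimization trials compare several doses on efficacy and toxicity and discontinue unsuitable doses at interim analyses. Before a trial starts, its decision table is assessed under a list of hypothetical configurations. That list is finite, whereas strong control of the familywise error rate (FWER) concerns every configuration. What does passing a given list guarantee, and how long must a list be to give a specified guarantee?

When each dose is monitored on its own data alone, the error probability has a product form and complete-null configurations suffice. When boundaries depend on the number of active arms, an inadmissible dose has two opposing effects. It adds an opportunity for error, and its removal can protect against errors on other arms. Their balance may depend on whether the dose is ineffective or toxic, so it is unclear which mixtures of doses can be least favourable.

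Earlier work supplies particular lists. Mulier et al. (2024) calibrate active-count-dependent thresholds at reference configurations, and Yang et al. (2024) use finitely many ordered configurations. Yang, Thompson and Sklar (2022) extend simulation results from grid points to whole regions. The closest work is that of Kojima, Sunami and Takeda (2026), henceforth KST. They prove that $3^K-1$ boundary configurations suffice for monotone coupled rules. The number falls to $2^{K+1}-2$ under nondecreasing toxicity and to $K(K+3)/2$ under exchangeability. They also give a design whose worst case is not a complete null. We know of no earlier matching lower bounds on these counts, and no formula for the guarantee supplied by an arbitrary shorter list.

We obtain both under the assumptions of KST. All three counts are minimal among lists that must serve every design in the corresponding class. Allowing arm-specific tables and random analysis orders, we compute the exact guarantee of every list of boundary configurations and the optimal exponential growth of list size. For common tables and simultaneous analyses, we show that any fixed tolerance reduces the quadratic count to order $\log^2K$ or $\log K$, and we locate the transition exactly. The exponential constant is closely related to that of Esmer et al. (2022, Theorem 5.1) for approximate exhaustive search over subsets. We adapt their counting and covering approach to fractional covers with two null states.

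Section 2 gives the framework and results. Section 3 evaluates the rates at a conventional level, Section 4 presents a five-dose example, and Section 5 discusses scope and limitations.

## 2 Methods

We recall the model and define what it means for a list to certify error control. We then treat general designs, symmetric designs, and verification methods that adapt to the design. All proofs appear in the Supplementary material.

### 2.1 Trial framework and monitoring rules

There are $K\geq2$ arms. Each patient has a binary efficacy outcome and a binary toxicity outcome, which may be arbitrarily associated. Patients are independent, and are identically distributed within arms. Arm $k$ has marginal probabilities $p_{E,k}$ and $p_{T,k}$. Given $\phi_E,\phi_T\in(0,1)$, the arm is *null* if $p_{E,k}\leq\phi_E$ or $p_{T,k}\geq\phi_T$, and *promising* otherwise.

Throughout, a *design* satisfies the following conditions of KST.

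**Assumption 1.**

1. All arms start active and are analyzed at fixed sample sizes $n_1<\cdots<n_J$, with both outcomes observed. An arm ceases to be active when it fails an analysis or completes analysis $J$.
2. The order of analyses across arms may be random but is independent of the outcomes. Each decision uses the number $m$ of arms active immediately beforehand, and decisions made together use the same $m$.
3. Whether arm $k$ passes analysis $j$ is a fixed function of $k$, $j$, $m$ and its cumulative counts $(x_E,x_T)$. A pass remains a pass if $x_E$ increases, $x_T$ decreases or $m$ increases.

Let $R_k$ be the event that arm $k$ passes all analyses and is thereby declared promising. A design is *simultaneous* if, for each $j$, all $j$th analyses occur together. It is *symmetric* if it is simultaneous and all arms share one table. The designs in the numerical study of KST are symmetric.

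### 2.2 Strong familywise error and checklists

A configuration $\Theta$ specifies the outcome distribution on every arm. Write $I(\Theta)$ for its set of null arms and

$$
f(\Theta)=\mathbb P_\Theta\Big(\bigcup_{k\in I(\Theta)}R_k\Big).
$$

The strong FWER, denoted $F$, is the supremum of $f$ over the parameter space. This is the unrestricted space $\mathfrak T_U$ unless we specify $\mathfrak T_M$, the subspace with $p_{T,1}\leq\cdots\leq p_{T,K}$.

The boundary states $E$, $T$ and $A$ have $(p_E,p_T)$ equal to $(\phi_E,0)$, $(1,\phi_T)$ and $(1,0)$, respectively. Put $\mathcal B_U=\{E,T,A\}^K\setminus\{A^K\}$. Let $\mathcal B_M$ consist of its members of the form $(g',T,\ldots,T)$ with $g'\in\{E,A\}^q$ and $0\leq q\leq K$.

**Lemma 1 (KST).** *For every design, the following statements hold.*

*(a) With the order of analyses fixed, $R_k$ persists when any efficacy outcomes are raised and any toxicity outcomes are lowered, on any arms.*

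*(b) Let $g(\Theta)$ assign $T$ to arms with $p_{T,k}\geq\phi_T$, $E$ to the other null arms, and $A$ to promising arms. Then $f(\Theta)\leq f\{g(\Theta)\}$. Hence the strong FWER over $\mathfrak T_U$ or $\mathfrak T_M$ is the maximum of $f$ over $\mathcal B_U$ or $\mathcal B_M$, respectively.*

A *checklist* $\mathcal S$ is a finite subset of the parameter space. For $0<\alpha\leq\alpha'<1$, it *certifies* $(\alpha,\alpha')$ for a class of designs if every design in that class satisfies

$$
f(\Theta)\leq\alpha\ \text{ for all }\Theta\in\mathcal S
\quad\Longrightarrow\quad F\leq\alpha'.
$$

Exact verification is the case $\alpha'=\alpha$. By Lemma 1(b), replacing each $\Theta$ by $g(\Theta)$ and discarding $A^K$ preserves certification. Boundary checklists therefore attain the minimum size. We measure the permitted inflation by

$$
\kappa=\frac{\alpha'}{\alpha},
\qquad
c=\frac{\log(1-\alpha')}{\log(1-\alpha)}.
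$$

Most of our constructions are specified through pass probabilities. An *ideal design* consists of a law for the order of analyses and numbers $p^\ell_{kj}(m)\in[0,1]$, for $\ell\in\{E,T\}$, that are nondecreasing in $m$. An arm in state $A$ always passes. An active arm $k$ in state $\ell$ passes analysis $j$ with probability $p^\ell_{kj}(m)$, using fresh independent randomness.

**Lemma 2.** *For every ideal design, there is a sequence of designs with deterministic integer boundaries whose error probabilities converge to the ideal ones on $\mathcal B_U$. They have the same number of stages and the same law for the order of analyses, and they share a table across arms if the ideal design does. Under any fixed configuration, each promising arm is declared promising with probability tending to one.*

Both lemmas are treated in Section S1.1.

### 2.3 The guarantee supplied by a checklist

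For boundary configurations, write $h\succeq g$ if $h_k\in\{g_k,A\}$ for every $k$. A *fractional cover* of $g$ assigns weights $w_h\geq0$ to configurations $h\succeq g$ so that

$$
\sum_{h:\,k\in I(h)}w_h\geq1
\qquad\text{for every }k\in I(g).
$$

Let $\rho(g,\mathcal S)$ be the least total weight of a cover supported on $\mathcal S$, or infinity if there is none. For the relevant boundary set $\mathcal B$, define $\rho(\mathcal S)=\max_{g\in\mathcal B}\rho(g,\mathcal S)$.

**Theorem 1.** *Consider either parameter space, its boundary set $\mathcal B$, any $\mathcal S\subseteq\mathcal B$ and any $\alpha\in(0,1)$. Over all designs satisfying Assumption 1,*

$$
\sup\{F:\ f\leq\alpha\text{ on }\mathcal S\}
=\min\{1,\alpha\rho(\mathcal S)\}.
$$

*Two-stage designs with arm-specific tables and a random order of final analyses approach this value. Over simultaneous two-stage designs, the supremum is at least $1-(1-\alpha)^{\rho(\mathcal S)}$.*

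Let $N_U(K)$ and $N_M(K)$ be the smallest sizes of checklists that certify $(\alpha,\alpha')$ for all designs on the two parameter spaces.

**Corollary 1.** *If $\alpha'=\alpha$, then $N_U(K)=3^K-1$ and $N_M(K)=2^{K+1}-2$. On $\mathfrak T_U$, the list of boundary configurations with at most $s$ null arms has $\rho=K/s$, for $1\leq s\leq K$. A boundary checklist that omits a configuration with exactly one null arm has $\rho=\infty$.*

See Section S1.2 for the proofs.

**Remark 1.** Omitting all $2^K$ complete-null boundary configurations costs at most a factor $K/(K-1)$. Omitting one configuration with a single null arm removes every guarantee over the full class of designs.

Define $\gamma(z)=(z-1)^{z-1}/z^z$ for $z>1$, and $\gamma(1)=1$.

**Theorem 2.** *Fix $0<\alpha<\alpha'<1$. There is a constant $C$ such that, for all sufficiently large $K$,*

$$
\frac{\{1+2\gamma(\kappa)\}^K}{K+1}\leq N_U(K)\leq CK^6\{1+2\gamma(\kappa)\}^K.
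$$

*The same bounds hold for $N_M(K)$ with base $1+\gamma(\kappa)$.*

The proof is in Section S1.3.

### 2.4 Symmetric designs

For a symmetric design, the error at a boundary configuration depends only on its numbers $e$ and $t$ of $E$ and $T$ arms. We write it as $f(e,t)$, with $f(0,0)=0$. There are $K(K+3)/2$ classes with $1\leq e+t\leq K$, and each is needed for exact verification.

**Theorem 3.** *For every $K\geq2$, every $\alpha\in(0,1)$ and every class $(e,t)$, there is a symmetric two-stage design with $f(e,t)>\alpha$ and with error strictly below $\alpha$ in every other class.*

The construction is in Section S1.4. One stage would not suffice, since a symmetric one-stage design is uncoupled.

Coupling destroys the product formula that KST obtain for uncoupled rules. Two inequalities of the type associated with Šidák (1967) survive.

**Proposition 1.** *For every symmetric design and every class $(e,t)$,*

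$$
1-f(e,t)\geq\{1-f(e,0)\}\{1-f(0,t)\}.\tag{1}
$$

*Moreover, $\{1-f(r,0)\}^{1/r}$ and $\{1-f(0,r)\}^{1/r}$ are nondecreasing in $r=1,\ldots,K$.*

Thus a value computed with $r$ null arms of one type gives a Šidák bound for every larger number of that type, including numbers that are not multiples of $r$. The proof is in Section S1.5.

Let $N_S(K)$ be the smallest size of a checklist that certifies $(\alpha,\alpha')$ for all symmetric designs. For $1<c\leq2$, define

$$
a(c)=\operatorname{area}\{(u,v)\in(0,\infty)^2:\exp(-u)+\exp(-v)\geq2/c\}.
$$

Then $a(c)\leq a(2)=\int_0^\infty-\log\{1-\exp(-u)\}\,du=\pi^2/6$.

**Theorem 4.** *Fix $0<\alpha\leq\alpha'<1$.*

*(i) If $\alpha'=\alpha$, then $N_S(K)=K(K+3)/2$ for every $K\geq2$.*

*(ii) If $\alpha<\alpha'\leq1-(1-\alpha)^2$, then as $K\to\infty$,*

$$
\{1-o(1)\}\frac{\log^2K}{a(c)}
\leq N_S(K)\leq
\Big(2+\frac{\log K}{\log\kappa}\Big)^2.
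$$

*(iii) If $\alpha'>1-(1-\alpha)^2$, then as $K\to\infty$,*

$$
N_S(K)=\{1+o(1)\}\frac{2\log K}{\log(c/2)}.
$$

*The lower bounds require at most three stages.*

The proof is in Section S1.6. The upper bounds use geometric grids for the numbers of null arms. Above the transition, the two null types can be checked separately. At or below it, the optimal order is that of a two-dimensional grid.

### 2.5 Design-dependent verification

A verifier might choose each configuration after seeing earlier results. For arm-specific tables, the number of evaluations remains exponential.

**Proposition 2.** *Fix $0<\alpha\leq\alpha'<1$ and $\delta>0$. Suppose that a possibly randomized procedure learns about a design only by adaptively choosing configurations in $\mathfrak T_U$ and receiving their error probabilities, with arbitrary errors of size at most $\delta$. Suppose that, on simultaneous three-stage designs, it accepts with probability at least $2/3$ when $F\leq\alpha$ and at most $1/3$ when $F>\alpha'$. For all large $K$, its worst-case number of evaluations is at least*

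$$
\frac{\delta\{1+2\gamma(c)\}^K}{6K(K+1)}.
$$

The base is $3$ when $\alpha'=\alpha$. It tends to the base in Theorem 2 as $\alpha\to0$ with $\kappa$ fixed.

A verifier might instead inspect the table itself. For the next result, $\phi_E$ and $\phi_T$ are fixed rationals. The input lists the integer boundaries, the sample sizes in unary, and the possible analysis orders with their rational probabilities.

**Proposition 3.** *The strong FWER can be approximated within a factor $K$ in polynomial time. For every $\eta\in(0,1)$, approximation within a factor $K^{1-\eta}$ is NP-hard, even for two-stage designs with a common table, when nonexchangeable random analysis orders are allowed.*

Both propositions are proved in Section S1.7.

## 3 Numerical evaluation

Table 1 evaluates the formulas above at $\alpha=0.10$. For general designs, even permitting a doubling of the level leaves exponential growth. For symmetric designs, the transition occurs at $\alpha'=0.19$.

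**Table 1.** Growth in $K$ of the smallest checklist when each listed configuration is checked at level $0.10$.

| Guarantee $\alpha'$ | Base of $N_U(K)$ | Base of $N_M(K)$ | $N_S(K)$ |
|---|---|---|---|
| 0.10 | 3 | 2 | exactly $K(K+3)/2$ |
| 0.11 | 2.43 | 1.72 | order $\log^2K$ |
| 0.15 | 1.77 | 1.38 | order $\log^2K$ |
| 0.19 | 1.54 | 1.27 | order $\log^2K$ |
| 0.20 | 1.50 | 1.25 | asymptotically $34.9\log K$ |
| 0.30 | 1.30 | 1.15 | asymptotically $3.8\log K$ |

## 4 Five-dose illustration

In all six designs in Table 1 of KST, the overall worst case contains only one type of null arm. This suggests checking just the $2K$ classes $(e,0)$ and $(0,t)$. A small artificial design shows the cost of that shortcut.

Take $K=5$ and $\phi_E=\phi_T=0.30$, with simultaneous analyses after 2 and 11 patients. An arm passes the interim analysis if $x_E=2$. The final analysis requires $x_T=0$, and also requires $x_E=11$ if $m<5$. Direct calculation gives

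$$
f(1,0)=0.09,\qquad f(0,t)=1-(1-0.7^{11})^t<0.0951,
$$

and $f(e,0)\leq0.09^2+5(0.3^{11})<0.0082$ for $e\geq2$. All ten single-type classes pass at level $0.10$. Nevertheless,

$$
f(1,4)=1-0.91(1-0.7^{11})^4\approx0.160.
$$

By (1), the shortcut always guarantees $1-(1-\alpha)^2$ for symmetric designs, which is $0.19$ here. No smaller bound holds for all $K$. To see this, use an ideal design in which $E$ arms pass the interim with probability $\alpha$ and pass the final exactly when $m=K$. Let $T$ arms always pass the interim and pass the final with probability $1-(1-\alpha)^{1/K}$. The single-type errors are at most $\alpha$, while $f(1,K-1)=1-(1-\alpha)^{2-1/K}$. Lemma 2 applies after an arbitrarily small reduction of $\alpha$.

## 5 Discussion

The three finite reductions of KST are optimal for exact verification by a fixed list. Once a tolerance is allowed, symmetry determines how much can be saved. General designs still need exponentially many configurations, whereas symmetric designs need only order $\log^2K$ or $\log K$.

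For trials with three to five doses, the finite-$K$ statements are the relevant ones. Theorem 3 shows that no class can be dismissed on the strength of the monotonicity assumptions alone. Theorem 1 and Proposition 1 bound unevaluated configurations by evaluated ones, and can therefore save calculations for a particular table.

The lower bounds use freely chosen integer tables, mostly with large sample sizes. They do not exclude shorter lists for a narrow family such as the parametric thresholds of Mulier et al. (2024). Two constants also remain undetermined. One is the leading constant in Theorem 4(ii). The other is the exponential base for simultaneous designs with arm-specific tables when $\alpha'>\alpha$, which our arguments place between $1+2\gamma(c)$ and $1+2\gamma(\kappa)$.

## Supplementary material

### S1.1 Proofs of Lemmas 1 and 2

Part (a) of Lemma 1 is Lemma 1 of KST. Part (b) underlies their Theorem 1 and Corollary 2, and follows from this coupling:

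- On an arm mapped to $T$, set every efficacy outcome to one and keep each toxicity independently with probability $\phi_T/p_{T,k}$.
- On an arm mapped to $E$, remove all toxicities and convert each nonresponse independently with probability $(\phi_E-p_{E,k})/(1-p_{E,k})$.
- On every other arm, set all outcomes to $(1,0)$.

The modified data have law $g(\Theta)$, and the null set is unchanged. Part (a) gives the inequality. The map sends $\mathfrak T_M$ into $\mathcal B_M\cup\{A^K\}\subset\mathfrak T_M$.

For Lemma 2, take $n_j=n^j$ and define

$$
W^E=\frac{x_E-n_j\phi_E}{\sqrt{n_j\phi_E(1-\phi_E)}},
\qquad
W^T=\frac{n_j\phi_T-x_T}{\sqrt{n_j\phi_T(1-\phi_T)}}.
$$

Require $W^\ell\geq z^\ell_{kj}(m)$ for both endpoints. Here $z^\ell_{kj}(m)$ is the upper $p^\ell_{kj}(m)$-quantile of the standard normal law, truncated to $[-\log n,\log n]$. These are monotone integer rules.

An endpoint with all responses, or with no toxicities, has a statistic of order at least $\sqrt n$ and passes for large $n$. Under state $\ell$, the $J$ successive values of $W^\ell$ converge jointly to independent standard normal variables, because $n_{j-1}/n_j\to0$. The trial result is a fixed function of the analysis order and finitely many threshold indicators. Their joint limiting law generates the ideal design. Finally, both statistics of a fixed promising arm grow in probability at rate at least $\sqrt n$, so it passes with probability tending to one. ∎

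### S1.2 Proofs of Theorem 1 and Corollary 1

*Upper bound.* For a fractional cover $(w_h)$ of $g$,

$$
\mathbf 1\Big\{\bigcup_{k\in I(g)}R_k\Big\}
\leq\sum_h w_h\,\mathbf 1\Big\{\bigcup_{k\in I(h)}R_k\Big\}.
$$

This is the familiar fractional subadditivity of unions; see Feige (2009). Take expectations under $g$. By Lemma 1(a), changing the arms outside $I(h)$ to state $A$ cannot decrease the probability of the union indexed by $h$. Hence

$$
f(g)\leq\sum_h w_hf(h).\tag{2}
$$

Together with Lemma 1(b), this proves the upper bound.

*Lower bound.* Choose $g$ attaining $\rho=\rho(\mathcal S)$. There is a probability vector $y$ on $I(g)$ such that

$$
y\{I(h)\}\leq1/\rho
\qquad\text{for all }h\in\mathcal S\text{ with }h\succeq g.
$$

For finite $\rho$, normalize an optimal solution of the dual linear program. For infinite $\rho$, put all mass on an uncovered arm. Set $y_k=0$ outside $I(g)$.

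Fix $0<\tau<\min(1,\alpha\rho)$ and consider the following ideal design. At a simultaneous interim analysis, a null arm $k$ passes exactly when its state equals $g_k$. Final analyses occur one at a time, with the first arm drawn from $y$. A null arm passes its final analysis with probability $\tau$ if $m=K$, and fails otherwise.

If $h\not\succeq g$, some arm fails the interim, so $f(h)=0$. If $h\succeq g$, only the first final analysis has $m=K$, so $f(h)=\tau y\{I(h)\}$. Thus $f<\alpha$ on $\mathcal S$ and $f(g)=\tau$. Apply Lemma 2 and let $\tau$ increase to its limit.

For simultaneous designs, take $0<\tau<1-(1-\alpha)^\rho$. Keep the same interim and hold the final analyses together. Give null arm $k$ final pass probability $1-(1-\tau)^{y_k}$ when $m=K$, and zero otherwise. For $h\succeq g$, we now have $f(h)=1-(1-\tau)^{y\{I(h)\}}$, and the argument concludes as before.

*The corollary.* By Theorem 1, a boundary checklist certifies $(\alpha,\alpha')$ exactly when $\rho(\mathcal S)\leq\kappa$. Summing the cover constraints gives

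$$
\sum_h w_h|I(h)|\geq|I(g)|.\tag{3}
$$

A cover of total weight at most one must therefore put all its weight on $g$. So $\kappa=1$ forces $\mathcal S=\mathcal B$.

If $|I(g)|=r>s$, covers by configurations with at most $s$ null arms have weight at least $r/s$, by (3). Equal weights on all $h\succeq g$ with $s$ null arms attain this value, whose maximum is $K/s$. If $g$ has a single null arm, only $g$ itself can cover that arm. ∎

### S1.3 Proof of Theorem 2

Let $b\in\{1,2\}$ be the number of available null states. Choose a configuration uniformly among those with $r$ null arms. The probability that $s$ specified arms have specified null states is

$$
P_b(r,s)=b^{-s}\binom rs\Big/\binom Ks.
$$

**Lemma S1.** *Fix $z\geq1$. For all large $K$, there is an integer $s\geq1$ with $zs<K$ and*

$$
P_b(\lfloor zs\rfloor,s)\leq(K+1)\{1+b\gamma(z)\}^{-K}.
$$

*Proof.* Write $\gamma=\gamma(z)$ and take $s=\lfloor(K+1)b\gamma/(1+b\gamma)\rfloor$. This indexes a largest term of the binomial expansion of $(1+b\gamma)^K$, so

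$$
\binom Ks(b\gamma)^s\geq\frac{(1+b\gamma)^K}{K+1}.
$$

Since $b\gamma(z-1)=b(1-1/z)^z<1$, we have $zb\gamma/(1+b\gamma)<1$. Thus $zs<K$ for large $K$. For $r=\lfloor zs\rfloor$, the inequalities

$$
\binom rs z^{-s}(1-1/z)^{r-s}\leq1,
\qquad r-s\leq(z-1)s
$$

give $\binom rs\leq\gamma^{-s}$. Combining the two bounds proves the lemma. ∎

*Lower bounds.* Apply the lemma with $z=\kappa$ and put $r=\lfloor\kappa s\rfloor$. If $\rho(\mathcal S)\leq\kappa$, then by (3) every $g$ with $r$ null arms has some $h\in\mathcal S$ with $h\succeq g$ and $|I(h)|\geq r/\kappa>s-1$. One such $h$ serves at most a fraction $P_b(r,s)$ of these configurations. Therefore $|\mathcal S|\geq1/P_b(r,s)$. Use $b=2$ for $\mathcal B_U$. For $\mathcal B_M$, use $b=1$ and configurations in $\{E,A\}^K$.

*Upper bounds.* Put

$$
\eta=\frac1{2K},\qquad z=\kappa\frac{1-\eta}{1+\eta},\qquad M=36\kappa K^3.
$$

For large $K$, $z$ is bounded away from one. For each $r=1,\ldots,K$, set $s=\lceil r/z\rceil$. Select each configuration with $s$ null arms independently with probability $\min\{1,M/\binom rs\}$. Let $\mathcal S$ be the union of these selections.

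Fix $g$ with $r$ null arms and consider the selection made for $r$. If the selection probability is one, equal weights give a cover of weight $r/s\leq\kappa$. Otherwise, the number of selected $h\succeq g$ is binomial with mean $M$. For each $k\in I(g)$, the number that also have $k\in I(h)$ is binomial with mean $Ms/r\geq M/z$.

By Chernoff's inequalities, the first number exceeds $(1+\eta)M$ with probability at most $\exp(-\eta^2M/3)$. Each of the others is below $(1-\eta)M/z$ with probability at most $\exp\{-\eta^2M/(2z)\}$. Both bounds are at most $\exp(-3K)$. The probability of any such event, over all $g$ and $k$, is at most $3^K(K+1)\exp(-3K)<1/2$. When none occurs, weights $z/\{(1-\eta)M\}$ give covers of total weight at most $\kappa$.

To bound the size, note that $\operatorname{Bin}(r,1/z)$ has a mode at $s-1$ or $s$. The ratio of its masses at $s$ and $s-1$ is at least $1/(zr)$, so its mass at $s$ is at least $1/\{zr(r+1)\}$. Since $r-s>(z-1)s-z$,

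$$
\binom rs\geq\frac{(1-1/z)^z}{zK(K+1)}\,\gamma(z)^{-s}.
$$

Consequently,

$$
\mathbb E|\mathcal S|
\leq\sum_{r=1}^K\frac{Mb^s\binom Ks}{\binom rs}
=O(K^6)\{1+b\gamma(z)\}^K
=O(K^6)\{1+b\gamma(\kappa)\}^K,
$$

because $\kappa-z=O(1/K)$. By Markov's inequality, some selection has all the required covers and at most twice the expected size. Taking $b=2$ proves the bound for $N_U$.

For $N_M$, use the construction with $b=1$ on the first $q$ arms, for each $0\leq q\leq K$. Use all configurations for the finitely many small values of $q$, include $A^q$ when $q<K$, and append $K-q$ copies of $T$. A cover of a prefix containing a null arm has total weight at least one, so it also covers the appended arms. Configurations with an all-$A$ prefix are in the list. Summing the geometrically growing size bounds over $q$ finishes the proof. ∎

### S1.4 Proof of Theorem 3

Put $r=e+t$. We first make all classes with $r$ null arms tie for the maximum, and then break the tie by a quadratic perturbation.

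Take $x\in(0,1)$, $\omega=(1-x)/x$ and a small $\delta\geq0$. In a symmetric ideal design, let every null arm fail the interim with probability $x$. If $d=K-m$ arms have been dropped, use these probabilities of *failing* the final analysis:

| State | $d\leq r-3$ | $d=r-2$ | $d=r-1$ | $d\geq r$ |
|---|---|---|---|---|
| $E$ | $0$ | $\delta$ | $\delta$ | $1$ |
| $T$ | $0$ | $0$ | $\delta+(e-\tfrac12)\omega\delta^2$ | $1$ |

For small $\delta$, both rows lie in $[0,1]$ and are nondecreasing, as required.

At $\delta=0$, a class with $r'$ null arms has error

$$
\begin{cases}
1-x^{r'},&r'\leq r,\\
\mathbb P\{\operatorname{Bin}(r',x)\leq r-1\},&r'\geq r.
\end{cases}\tag{4}
$$

This is uniquely maximized at $r'=r$.

Now take $\delta>0$ and a class $(e',r-e')$. There can be no error only if the null arms surviving the interim are none, one arm, or two $E$ arms, and every such survivor fails the final. Hence

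$$
1-f(e',r-e')
=x^r\Big[1+r\omega\delta+(\omega\delta)^2
\Big\{(r-e')(e-\tfrac12)+\binom{e'}2\Big\}\Big].
$$

The expression in braces equals $(e'-e)^2/2$ plus a term independent of $e'$. Among these classes, the error is therefore uniquely maximized at $e'=e$.

Choose $0<x_-<x_+<1$ with $1-x_-^r>\alpha>1-x_+^r$. By (4) and compactness, we can fix $\delta>0$ so that $(e,t)$ is the unique maximizing class for every $x\in[x_-,x_+]$. We can also keep its error above $\alpha$ at $x_-$ and below $\alpha$ at $x_+$.

At the first $x$ where this error equals $\alpha$, all other errors are strictly smaller. A slightly smaller $x$ gives the required strict inequalities, and Lemma 2 transfers them to an actual design. ∎

### S1.5 Proof of Proposition 1

Consider the event that no $E$ arm is declared promising after the data on all $T$ arms are replaced by state-$A$ data. It has probability $1-f(e,0)$ and depends only on the $E$ arms. The corresponding event for $T$ arms is independent of it. By Lemma 1(a), their intersection implies that the original trial makes no error. This proves (1).

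For the second assertion, define a *cascade* by a finite measure space $(\Omega,\mu)$ and measurable thresholds $\theta_j:\Omega\to\mathbb Z\cup\{\infty\}$, for $j=1,\ldots,J$. In a group of items from $\Omega$, an active item $\omega$ is dropped at analysis $j$ when the number dropped at earlier analyses is at least $\theta_j(\omega)$. Let $Z(r)$ be the $\mu^r$-measure of the $r$-tuples in which every item is dropped.

A symmetric design with one null type gives a cascade. An item is a null arm's data, and $\theta_j$ is the least number of previous drops at which it fails analysis $j$. If an $A$ arm fails, all active arms fail at that same analysis, so drops of $A$ arms need not be counted. Thus $Z(r)$ equals $1-f(r,0)$ or $1-f(0,r)$. It suffices to prove, for every cascade, that

$$
Z(r+1)\geq Z(r)^{(r+1)/r}.\tag{5}
$$

We use two facts. First, if drops outside a group occur earlier, every item in the group is dropped no later. This follows by induction over the analyses.

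Second, suppose every projection of a measurable $W\subseteq\Omega^n$ onto $i$ coordinates lies in a measurable set $W_i$. The inequality of Loomis and Whitney (1949), in the product-measure form of Finner (1992), gives

$$
\mu^i(W_i)\geq\mu^n(W)^{i/n}.\tag{6}
$$

*Step 1: conditioning on the first drop.* Let $\tau(\omega)=\min\{j:\theta_j(\omega)\leq0\}$, with $\min\varnothing=\infty$, and put $p=\mu(\tau<\infty)$. Then $Z(1)=p$ and $Z(2)\geq p^2$, proving (5) for $r=1$.

Adjoin an independent uniform variable to break ties. Outside a null set, this gives a rank $U$ whose image measure is Lebesgue measure on $[0,\mu(\Omega)]$, with $\tau$ a nondecreasing function $\tau(U)$ of the rank. The device is similar to the threshold construction of Sellke (1983).

For $0<u<p$, let $\mathcal C_u$ be the cascade on $\{U>u\}$, with the restricted measure and thresholds $\theta_j-\mathbf 1\{j>\tau(u)\}$. Write $Z_u$ for its function $Z$. If the smallest rank in a group is $u$, that item is dropped at analysis $\tau(u)$ and the others evolve as in $\mathcal C_u$. If the smallest rank exceeds $p$, nothing is dropped. Therefore

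$$
Z(r)=r\int_0^pZ_u(r-1)\,du.
$$

Let $r\geq2$ and $n=r-1$, and assume (5) with $n$ in place of $r$ for all cascades. With $G(u)=Z_u(n)^{1/n}$, we obtain

$$
Z(r)=r\int_0^pG(u)^{r-1}\,du,
\qquad
Z(r+1)\geq(r+1)\int_0^pG(u)^r\,du.\tag{7}
$$

*Step 2: a slope bound.* We claim that

$$
G(u')\geq G(u)+u-u'\qquad(0<u'<u<p).\tag{8}
$$

Let $W$ be the set of $n$-tuples entirely dropped in $\mathcal C_u$. Let $W_i$ be the set of $i$-tuples from $\{U>u\}$ that are entirely dropped under the original thresholds when $n-i+1$ outside drops occur at analysis $\tau(u)$.

No item in $\mathcal C_u$ is dropped before $\tau(u)$. By the first fact, every $i$-coordinate projection of $W$ lies in $W_i$. Hence (6) gives $\mu^i(W_i)\geq G(u)^i$.

Now take an $n$-tuple with $n-i$ ranks in $(u',u]$ and with its other coordinates in $W_i$. In $\mathcal C_{u'}$, the former items are dropped by analysis $\tau(u)$, and the one outside drop occurs at $\tau(u')\leq\tau(u)$. The whole tuple is therefore dropped. Summing over the disjoint choices of coordinates gives

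$$
Z_{u'}(n)\geq\sum_{i=0}^n\binom ni(u-u')^{n-i}G(u)^i
=\{G(u)+u-u'\}^n,
$$

which is (8).

*Step 3: a classical moment comparison.* By (8), the preimage under $G$ of an interval has length at most that of the interval. The image of Lebesgue measure on $(0,p)$ thus has a density $0\leq\psi\leq1$ on $[0,\infty)$.

Put $z=Z(r)^{1/r}$ and $\chi=\psi-\mathbf 1_{[0,z]}$. By (7), $\int v^{r-1}\chi(v)\,dv=0$. Also $(v-z)\chi(v)\geq0$ for every $v$. Therefore $\int v^r\chi(v)\,dv\geq0$, and

$$
Z(r+1)\geq(r+1)\int_0^\infty v^r\psi(v)\,dv\geq z^{r+1}.
$$

This completes the induction. ∎

### S1.6 Proof of Theorem 4

Part (i) follows from Lemma 1(b) and Theorem 3.

*Upper bounds.* For $z>1$, let $\mathcal G_z=\{\lceil z^i\rceil:i=0,1,\ldots,\ z^i\leq K\}$. It has at most $1+\log K/\log z$ elements. Every integer $1\leq r\leq K$ satisfies $r'\leq r\leq zr'$ for some $r'\in\mathcal G_z$.

For (ii), check all classes whose coordinates lie in $\mathcal G_\kappa\cup\{0\}$. Given $g$ in class $(e,t)$, choose a checked class with $e'\leq e\leq\kappa e'$ and $t'\leq t\leq\kappa t'$. Spread total weight $\kappa$ equally over the configurations $h\succeq g$ in that class. This is a fractional cover, so (2) gives $f(e,t)\leq\kappa\alpha=\alpha'$.

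For (iii), where $c>2$, check $(r,0)$ and $(0,r)$ for $r\in\mathcal G_{c/2}$. By the second part of Proposition 1, each factor on the right of (1) is at least $(1-\alpha)^{c/2}$. Hence $f(e,t)\leq1-(1-\alpha)^c=\alpha'$.

Both lower bounds rest on the following necessary condition.

**Lemma S2.** *Let a set $\mathcal S$ of classes certify $(\alpha,\alpha')$ for symmetric three-stage designs. Let $\delta>0$ be sufficiently small in terms of $\alpha$ and $\alpha'$ only. Suppose $w\in[0,1]$ and real numbers $x,y\leq K$ satisfy*

$$
\delta^{-2}\leq\min(x,y)\leq\delta\max(x,y).
$$

*Then some $(e',t')\in\mathcal S$ satisfies*

$$
e'\leq x,\qquad t'\leq y,\qquad
w\frac{e'}x+(1-w)\frac{t'}y\geq\frac{1-3\delta}{c}.\tag{9}
$$

*Proof.* The null states have interchangeable roles in ideal designs, so assume $x<y$. Define

$$
e=\lfloor(1-\delta)x\rfloor,\qquad
t=\lfloor(1-\delta)y\rfloor-e,\qquad
\lambda=\frac{-\log(1-\alpha')}{1-3\delta}.
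$$

Then $e\geq(1-2\delta)x$ and $t\geq(1-2\delta)y$. Independently mark each $E$ arm with probability $1-\exp(-\lambda w/x)$ and each $T$ arm with probability $1-\exp\{-\lambda(1-w)/y\}$. With $d=K-m$, use this symmetric ideal design:

1. At the first analysis, drop the unmarked $E$ arms.
2. At the second, drop all null arms if $d>e$. Otherwise drop the unmarked $T$ arms.
3. At the final analysis, the remaining null arms pass exactly when $d\leq e+t$.

An error requires a marked arm, so every class satisfies

$$
f(e',t')\leq1-\exp\big[-\lambda\{we'/x+(1-w)t'/y\}\big].\tag{10}
$$

At $(e,t)$ neither count limit can be exceeded, and equality holds. Thus $f(e,t)>\alpha'$. Certification and Lemma 2 imply that some checked class has ideal error at least $\alpha$.

If $e'>x$, an error requires at least $e'-e\geq\delta e'$ marked $E$ arms. By Markov's inequality, its probability is at most $\lambda/(\delta x)\leq\lambda\delta<\alpha$. If $t'>y$, an error requires at least $t'-e-t\geq\delta t'$ marked $T$ arms, and the same bound applies. The checked class therefore has $e'\leq x$ and $t'\leq y$, and (10) gives the remaining inequality in (9). ∎

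In the rest of this section, take $\delta=(\log K)^{-2}$.

*Lower bound in (ii).* Here $1<c\leq2$. In the coordinates $(\log x,\log y)\in[0,\log K]^2$, the points allowed by Lemma S2 have area $\{1-o(1)\}\log^2K$. Take $w=1/2$ and $\eta=-\log(1-3\delta)$.

Fix a checked class, and write $u=\log(x/e')$ and $v=\log(y/t')$, allowing infinite values. Condition (9) requires $u,v\geq0$ and

$$
\exp(\eta-u)+\exp(\eta-v)\geq2/c.
$$

Points with $u\leq\eta$ or $v\leq\eta$ occupy area at most $2\eta\log K=o(1)$. At the other points, each summand is below $1\leq2/c$. Both $u$ and $v$ are then finite, and $(u-\eta,v-\eta)$ lies in the region defining $a(c)$. One class thus serves an area of at most $a(c)+o(1)$, uniformly over classes. This proves the bound.

*Lower bound in (iii).* We may assume $|\mathcal S|=O(\log K)$. Fix $H>c$ and put $L=\lfloor\log K/\log H\rfloor$. Call the cell

$$
(H^i,H^{i+1}]\times(H^j,H^{j+1}]
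$$

*clean* if $\mathcal S$ has no point in $(H^{i-1},H^{i+1}]\times(H^{j-1},H^{j+1}]$. Each point spoils at most four cells. By averaging, there is an integer $D\in[\sqrt L,2\sqrt L]$ for which only $O(\sqrt L)$ cells with $j=i+D$ are spoiled.

There are consequently $\{1-o(1)\}L$ clean cells with $j=i+D$ and $\sqrt L\leq i\leq L-D-1$. For large $K$, Lemma S2 applies throughout these cells.

Fix one of them. Let $u$ count the checked classes with $H^i<e'\leq H^{i+1}$ and $t'\leq H^{j-1}$. Let $v$ count those with $H^j<t'\leq H^{j+1}$ and $e'\leq H^{i-1}$. Put $P=H^{1/(u+1)}$ and $Q=H^{1/(v+1)}$.

The first coordinates of the $u$ classes cut $[H^i,H^{i+1}]$ into intervals, one of which has endpoint ratio at least $P$. Choose $x$ just below its right endpoint. Every checked class with $e'\leq x$ and $t'\leq H^{j-1}$ then has $e'/x\leq(1+\delta)/P$. Choose $y$ in the same way, using the $v$ classes and $Q$.

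By cleanness, a checked class with $e'\leq x$ and $t'\leq y$ has $t'\leq H^{j-1}$ or $e'\leq H^{i-1}$. In either case, (9) with $w=P/(P+Q)$ gives

$$
\frac{1-3\delta}{c}\leq\frac{1+\delta}{P+Q}+\frac1H.
$$

Thus $P+Q\leq c_H+o(1)$, where $c_H=cH/(H-c)$. On the other hand,

$$
P+Q\geq2\sqrt{PQ}\geq2H^{2/(u+v+2)}.
$$

It follows, uniformly over these cells, that

$$
u+v\geq\frac{2\log H}{\log(c_H/2)}-2-o(1).
$$

No class is counted twice. Those counted by $u$ have $t'<H^{D-1}e'$, those counted by $v$ have $t'>H^{D+1}e'$, and within each kind the cell is determined by one coordinate. Summing over the cells yields

$$
\liminf_{K\to\infty}\frac{|\mathcal S|}{\log K}
\geq\frac2{\log(c_H/2)}-\frac2{\log H}.
$$

Letting $H\to\infty$ completes the proof. ∎

### S1.7 Proofs of Propositions 2 and 3

*Proposition 2.* We hide a random configuration inside a design, following the hidden-set method used for query lower bounds by, for example, Filmus et al. (2018).

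Take $s$ from Lemma S1 with $b=2$ and $z=c$, and put $r=\lfloor cs\rfloor+1\leq K$. Then

$$
p_*:=P_2(r,s)\leq K\,P_2(r-1,s)\leq K(K+1)\{1+2\gamma(c)\}^{-K}.
$$

Since $r>cs$, we can choose $\varepsilon\in(0,1)$ with $1-(1-\varepsilon)^s<\alpha$ and $1-(1-\varepsilon)^r>\alpha'$.

Use simultaneous analyses at $n$, $n+1$ and $n+2$ patients. An arm has an $E$ flag when $x_E<u_n$ and a $T$ flag when $x_T>v_n$. Choose the integers $u_n,v_n$ so that, in either null boundary state, the probability of no flag at sample size $n$ tends to $\varepsilon$.

A flag can change between analyses only if a count at size $n$ is within two of its threshold. The thresholds divided by $n$ tend to $\phi_E$ and $\phi_T$. By Stirling's formula, the binomial masses at these counts are $O(n^{-1/2})$, uniformly in the success probability. Hence no flag changes with probability $1-o(1)$, uniformly over $\mathfrak T_U$, as $n\to\infty$ with $K$ fixed.

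For $g\in\{E,T,A\}^K$, define the monotone design $D_g$ as follows:

1. At the first analysis, drop arm $k$ if it has a flag of a type different from $g_k$.
2. At the second, drop all flagged arms if $m<K$, and none otherwise.
3. At the final analysis, an arm passes exactly when it is unflagged and $m>K-s$.

Write $D_0$ for $D_{A^K}$, and $f_g,f_0$ for the error functions. When flags do not change, $D_0$ declares the unflagged arms promising exactly when fewer than $s$ arms are flagged. The calculation in (4) and Lemma 1(b) show that its strong FWER tends to $1-(1-\varepsilon)^s<\alpha$. If $g$ has $r$ null arms, then $f_g(g)\to1-(1-\varepsilon)^r>\alpha'$.

When flags do not change, $D_g$ and $D_0$ can give different declarations only if at least $s$ arms are flagged and every flag agrees with $g$. For fixed data and a uniformly random $g$ with $r$ null arms, this has probability at most $p_*$. For large $n$ and every $\Theta$, we therefore have $\mathbb E_g|f_g(\Theta)-f_0(\Theta)|\leq2p_*$. By Markov's inequality, the difference exceeds $\delta$ for at most a fraction $2p_*/\delta$ of the choices of $g$.

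Answer queries about $D_0$ exactly. For $D_g$, answer $f_0(\Theta)$ whenever this is within $\delta$ of the truth, and answer exactly otherwise. Couple the two runs using the same internal randomness. If the procedure makes at most $q$ evaluations, a union bound along the run for $D_0$ shows that they differ with probability at most $2qp_*/\delta$. Their acceptance probabilities differ by at least $1/3$, so $q\geq\delta/(6p_*)$. ∎

*Proposition 3.* By (2), the largest error among the $2K$ boundary configurations with one null arm lies between $F/K$ and $F$. In such a configuration, given the analysis order, the active count is deterministic while the null arm remains active. A recursion over that arm's cumulative count evaluates the error in polynomial time.

For hardness, we use the theorem of Zuckerman (2007), building on Håstad (1999): for every $\eta\in(0,1)$, it is NP-hard to approximate the independence number $\iota$ of a $K$-vertex graph within a factor $K^{1-\eta}$.

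Assign one arm to each vertex. Put $\pi_*=\max(\phi_E,1-\phi_T)$ and choose $n=O(\log K)$ with $K\pi_*^n\leq1$. Analyses occur at $n$ and $n+1$ patients. Both require all responses and no toxicities, and the final also requires $m=K$.

Choose a vertex $v$ uniformly. Hold the interim analyses of $v$ and its neighbours first, then the final analysis of $v$, and then all remaining analyses. Only $v$ can be declared promising. Write $\pi_k=\phi_E$ in state $E$ and $\pi_k=1-\phi_T$ in state $T$. Then

$$
f(g)=\frac1K\sum_{v\in I(g)}\pi_v^{\,n+1}
\prod_{u\in I(g),\ u\sim v}\pi_u^{\,n},
$$

where $u\sim v$ denotes adjacency.

The null vertices with no null neighbour form an independent set. The remaining terms of the sum total at most $K\pi_*^{2n+1}\leq\pi_*^{n+1}$. Conversely, we may assign the null state attaining $\pi_*$ to a maximum independent set and assign $A$ elsewhere. By Lemma 1(b),

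$$
\iota\leq KF/\pi_*^{n+1}\leq\iota+1\leq2\iota.
$$

A factor-$K^{1-\eta}$ approximation of $F$ would thus approximate $\iota$ within $2K^{1-\eta}\leq K^{1-\eta/2}$ for large $K$. ∎
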